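# Idler-Free Multi-Channel Discrimination: Optimal Barcode Error Exponents at Low Loss and Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harney and Pirandola bounded the error probability of idler-free protocols that discriminate patterns of bosonic channels, and found performance close to that of idler-assisted ones. We close the gap in explicit regimes. Consider barcodes of pure-loss cells with transmissivities $\eta_B,\eta_T\ge1/2$, read with $N$ photons per cell on average. We prove that the least error probability of any non-adaptive protocol is $f^{2N}$ up to polynomial factors, where $f=\sqrt{\eta_B\eta_T}+\sqrt{(1-\eta_B)(1-\eta_T)}$, and that no idler is needed. This at least doubles the exponent of their upper bounds. We also obtain the optimal non-adaptive exponent for finding one lossy cell in an ideal background. For arbitrary phase-insensitive Gaussian cells, we bound in closed form the cost of removing the idlers from two-mode squeezed probes at equal resources. Finally, for barcodes with additive noise levels $\nu_-<\nu_+$ and unconstrained energy, non-adaptive idler-free probes attain the ultimate exponent if and only if $\nu_+\ln\nu_+\le\nu_-\ln\nu_-$.

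---

Reading an optical memory and locating a warm pixel are both problems of multi-channel discrimination. Each cell of an array acts as a background or a target channel, and the pattern must be identified from the returned light. Signals entangled with stored idlers are known to improve on classical light in these tasks [1–3]. Idlers are hard to store, however, so it matters how much is lost without them.

Idler-free protocols for channel position finding (CPF) and for general patterns were proposed in Refs. [4, 5]. Harney and Pirandola [6] then derived analytical error bounds for *dynamic* protocols, which send two-mode squeezed vacuum (TMSV) states through varying pairs of cells. For CPF on $m$ cells, each used $M$ times, their main upper bound is
$$p_{\rm err}\le(m-1)\big(F_{0:1}^{2(m-2)}F_{1:1}\big)^{M/(m-1)},\tag{1}$$
where $F_{0:1}$ and $F_{1:1}$ are two-mode output fidelities. They give similar sums of fidelities for barcodes.

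For pure loss, the closest earlier work is that of Nair [7]. He showed that number-diagonal signals with idlers are optimal, and that Fock states minimise the output fidelity. Single-photon probes for CPF were studied in Ref. [8], and computable energy-constrained limits in Ref. [9]. A fidelity determines an error exponent only to within a factor of two. To our knowledge, this factor had not been resolved when both transmissivities lie strictly between 0 and 1. For additive noise, the ultimate idler-assisted limit is known [3]. Grid states sense displacements without an idler [10, 11], but it was not known exactly when idler-free probes reach that limit.

We improve on these results in three ways.

1. For barcode reading with transmissivities at least $1/2$ and a mean energy constraint, we find the optimal non-adaptive exponent and attain it without idlers. We do the same for CPF with an ideal background. The exponent lies at the top of the range allowed by the fidelity.
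2. For all phase-insensitive Gaussian cells, we replace Eq. (1) by the idler-assisted bound plus an explicit correction, with the same energy and number of modes.
3. For additive-noise barcodes with unconstrained energy, we determine exactly when non-adaptive idler-free probes attain the ultimate exponent.

The price is that our probes are non-Gaussian, and most of them are obtained by a random construction.

Section I fixes the setting and Section II introduces the probes. Section III states the results and compares them with earlier bounds. Section IV lists open problems. Proofs are in the Appendices.

## I. Preliminaries

### A. Patterns and block protocols

An image space is a set $\mathcal U\subseteq\{B,T\}^m$ of at least two equally likely patterns. The pattern $\boldsymbol i$ acts as $\bigotimes_j\mathcal E_{i_j}$. We write $d_h$ for Hamming distance and $d$ for its least value between distinct patterns. *Barcodes* form the full space $\{B,T\}^m$, with $d=1$. The $u$-CPF space consists of the patterns with $u$ targets and has $d=2$. CPF means $u=1$.

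A *block protocol* sends one state, with $M$ modes per cell, through the pattern and measures the output jointly. It is *assisted* if it may keep idlers and *idler-free* otherwise. We do not require the input to be a tensor power, so the protocols of Ref. [6] are included.

Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For outputs $\rho_{\boldsymbol i}$, the optimal measurement satisfies [12, 13]
$$\frac1{2|\mathcal U|}\max_{\boldsymbol i\ne\boldsymbol i'}F^2(\rho_{\boldsymbol i},\rho_{\boldsymbol i'})\le p_{\rm err}\le\frac1{|\mathcal U|}\sum_{\boldsymbol i\ne\boldsymbol i'}F(\rho_{\boldsymbol i},\rho_{\boldsymbol i'}).\tag{2}$$
We also use Gao's union bound [14]. Suppose projectors $\Theta_{\boldsymbol i}$ satisfy $\Theta_{\boldsymbol i}\rho_{\boldsymbol i}=\rho_{\boldsymbol i}$. If we measure them in turn and return the first that accepts, then
$$\Pr[\text{error}\mid\boldsymbol i]\le4\sum_{\boldsymbol i'\ne\boldsymbol i}\operatorname{Tr}\Theta_{\boldsymbol i'}\rho_{\boldsymbol i}.\tag{3}$$

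### B. Bosonic Gaussian patterns

A phase-insensitive Gaussian channel maps a covariance matrix $V$ to $\tau V+\nu I$, where the vacuum has $V=I/2$. Pure loss has $\tau=\eta$ and $\nu=\bar\eta/2$, with $\bar\eta=1-\eta$. We order the two transmissivities as $\eta_-<\eta_+$ and put
$$f=\sqrt{\eta_+\eta_-}+\sqrt{\bar\eta_+\bar\eta_-}.$$
The beam-splitter dilations of two patterns have overlap $\langle f^{\hat n}\rangle$, where $\hat n$ counts the photons sent to the cells in which they differ. This overlap is a lower bound on the fidelity [7]. If each cell receives at most $N$ photons on average, Jensen's inequality gives $F\ge f^{dN}$ for a closest pair. Every block protocol, assisted or not, therefore obeys
$$p_{\rm err}\ge\frac{f^{2dN}}{2|\mathcal U|}.\tag{4}$$

The additive-noise channel $\mathcal N_\nu$ has $\tau=1$. On $M$ modes it applies a displacement $D(z)$, where $z\in\mathbb C^M$ has density
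$$g_\nu(z)=\nu^{-M}e^{-|z|^2/\nu}$$
with respect to $d^{2M}z/\pi^M$. All phase-space volumes refer to this measure.

## II. Analytical Methods

### A. Random-phase probes

Let $|a\rangle$ run over the number states of the signal modes, and let $\pi_a$ be a probability distribution. We compare an assisted probe, with idler $R$, to an idler-free one:
$$|\Psi\rangle=\sum_a\sqrt{\pi_a}\,|a\rangle_R|a\rangle,\qquad|\psi_\theta\rangle=\sum_a\sqrt{\pi_a}\,e^{i\theta_a}|a\rangle .$$
The phases are independent and uniform. Both probes have the same photon statistics.

**Lemma 1.** *Let $\Pi$ be a finite-rank projector on the idler and the output, and let $\kappa=\|\operatorname{Tr}_R\Pi\|$. There are contractions $K_\theta$, depending only on $\Pi$ and $\theta$, such that for every channel $\mathcal E$,*
$$\mathbb E\big\|K_\theta\,\mathcal E(\psi_\theta)K_\theta^\dagger-\Pi\,({\rm id}\otimes\mathcal E)(\Psi)\,\Pi\big\|_1\le3\sqrt\kappa .$$

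This is a variant of the random-coding and decoupling arguments for quantum capacity [15, 16]. Random codes were used to remove ancillas from Hamiltonian estimation in Ref. [17].

### B. Recovering the number of lost photons

Let $b_\eta(n,l)=\binom nl\eta^{n-l}\bar\eta^{\,l}$ be the probability of losing $l$ photons out of $n$. Given a distribution $p_n$ and a finite set $\mathcal K$ of pairs $(n,l)$, define
$$|\psi^\pm_l\rangle=\sum_{n:(n,l)\in\mathcal K}\sqrt{p_nb_{\eta_\pm}(n,l)}\,|n\rangle,\qquad\sigma_\pm=\bigoplus_l|\psi_l^\pm\rangle\langle\psi_l^\pm|\ \oplus\ \phi_\pm|\!\perp\rangle\langle\perp\!|.$$
Here $\perp$ is a failure flag and $\phi_\pm$ is the probability that $(n,l)\notin\mathcal K$.

**Lemma 2.** *Suppose $n\le n_1$ and $n-2l\ge\ell>0$ on $\mathcal K$, and let $M\ge n_1$. There is an idler-free $M$-mode probe with total photon distribution $p_n$, and one receiver channel, that yield $\sigma_\pm$ from a cell of transmissivity $\eta_\pm$ with trace-norm error at most*
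$$12\sqrt{(n_1+1)(n_1/M)^{\ell}}.$$

Thus, when clearly fewer than half the photons are lost, the receiver learns $l$ and keeps the coherence between different $n$.

### C. Grid probes

For additive noise we use the states of Gottesman, Kitaev and Preskill [18], on the random lattices of Buser and Sarnak [19]. Harrington and Preskill [20] used this combination for quantum communication.

**Lemma 3.** *There are random lattices $\Lambda_t\subset\mathbb C^M$, $t>0$, with the following properties for $z\sim g_\nu$.*

*(i) For each lattice, idler-free probes of finite energy reproduce the law of $z\bmod\Lambda_t$ to any accuracy in total variation, simultaneously for any two values of $\nu$.*

*(ii) For every $r\ge0$,*
$$\limsup_{t\to0}\Pr[\operatorname{dist}(z,\Lambda_t)^2\le r]\le\big(1+\nu^Me^{r/\nu}\big)\Pr[|z|^2\le r].$$

## III. Results

### A. Quantum reading

**Theorem 1.** *In each case below there is a constant $C$, independent of $N$, with the following property. For every $N\ge2$, some idler-free block protocol with at most $N$ mean photons and at most $CN$ modes per cell achieves the stated bound.*

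*(a) If $1/2\le\eta_-<\eta_+\le1$, then for every image space*
$$p_{\rm err}\le CN^3f^{2N}.$$

*(b) For CPF with $\eta_B=1$ and $0<\eta_T<1$, one mode per cell suffices for*
$$p_{\rm err}\le CNf^{4N}.$$

*(c) Let $1/2<\eta_-<\eta_+<1$, and let $y\in(f^2,f)$ satisfy*
$$y>2\sqrt{\eta_-\bar\eta_-},\qquad y>\sqrt{\eta_+\eta_-}+\sqrt{\bar\eta_+\bar\eta_-}\;y^{1/(2\bar\eta_-)}.\tag{5}$$
*Then $p_{\rm err}\le Cy^{dN}$ for every image space.*

*By Eq. (4), the exponent in (a) when $d=1$, and the exponent in (b), are optimal among all block protocols, with or without idlers.*

The probe in (a) has about $N$ photons, superposed with a small amplitude of brighter components. These cost almost no energy, but they make large values of $l$ only polynomially unlikely under $\eta_+$. The receiver projects onto $\psi_l^+$. Barring failure, it then always accepts $\eta_+$. It accepts $\eta_-$ with probability roughly $\sum_lb_{\eta_+}(N,l)b_{\eta_-}(N,l)\le f^{2N}$. The construction relies on the constraint being on the *mean* energy.

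### B. Gaussian patterns at equal resources

Let the cells have arbitrary parameters $(\tau_x,\nu_x)$, $x\in\{B,T\}$. Consider the assisted protocol that uses $M$ TMSV states per cell, with $N_S$ photons per mode. Let $p_{\rm TMSV}$ be its minimum error probability, and $F_{\rm a}$ the fidelity between the two outputs of one TMSV state. Define
$$v_x=\nu_x+\tfrac{1-\tau_x}2,\qquad w_x=\nu_x-\tfrac{1-\tau_x}2,\qquad n_x=\tau_xN_S+w_x,$$
$$\Gamma_{xx'}=\sqrt{v_xN_S(n_{x'}+1)}+\sqrt{w_x(N_S+1)n_{x'}},$$
$$G_{xx'}=\Big(\sqrt{\Gamma_{xx'}^2+1+n_x+n_{x'}}-\Gamma_{xx'}\Big)^{-1},\qquad\varepsilon=\frac1{|\mathcal U|}\sum_{\boldsymbol i,\boldsymbol i'\in\mathcal U}\prod_{j=1}^mG_{i_ji'_j}^M.\tag{6}$$

**Theorem 2.** *For every image space, every $M$ and every $N_S>0$, some idler-free probe with $M$ modes per cell and $N_S$ mean photons per mode satisfies both*
$$p_{\rm err}\le\frac1{|\mathcal U|}\sum_{\boldsymbol i\ne\boldsymbol i'}F_{\rm a}^{Md_h(\boldsymbol i,\boldsymbol i')}+\varepsilon\qquad\text{and}\qquad\sqrt{p_{\rm err}}\le\sqrt{p_{\rm TMSV}}+\sqrt\varepsilon .$$

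Suppose $G_{BB}<1$, and consider $u$-CPF with $u$ fixed and $m$ large enough. At least $m-2u$ factors in each product in Eq. (6) equal $G_{BB}^M$, so $\varepsilon=o(F_{\rm a}^{4M})$ as $M\to\infty$. Equation (2) then gives
$$p_{\rm err}\le(1+o(1))\,p_{\rm TMSV}.$$
The same holds for sufficiently long barcodes if all four $G_{xx'}$ are below one. An ideal background has $G_{BB}=(2N_S+1)^{-1/2}<1$ at every energy.

### C. Environment localisation

Let the cells be additive-noise channels with $0<\nu_-<\nu_+$, and impose no energy constraint. Let $p^{\rm u}(M)$ be the infimum of the error probability over idler-free block protocols with $M$ modes per cell.

Let $p^{\rm ult}(M)$ be the error probability of a maximum-likelihood receiver that is told all the displacements. This receiver can simulate any adaptive assisted protocol, and assisted TMSV probes approach it at infinite squeezing [3].

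**Theorem 3.** *(a) For barcodes of any length, put*
$$\chi=\frac{\nu_+\ln\nu_+-\nu_-\ln\nu_-}{\nu_+-\nu_-}.$$
*Then $p^{\rm u}(M)\le(1+e^{M\chi})\,p^{\rm ult}(M)$ for every $M$. Conversely, if $\chi>0$, then*
$$\limsup_{M\to\infty}-\tfrac1M\ln p^{\rm u}(M)<\lim_{M\to\infty}-\tfrac1M\ln p^{\rm ult}(M).$$
*Hence idler-free block protocols attain the ultimate exponent if and only if $\chi\le0$.*

*(b) If $\nu_+\le1/e$, then $p^{\rm u}(M)\le2^h\,p^{\rm ult}(M)$ for every image space and every $M$. Here $h$ is the largest number of $\nu_+$ cells in a pattern.*

Any $\nu_+<1$ satisfies $\chi\le0$ once $\nu_-$ is small enough. The converse covers all probes, including those entangled across cells. Its main step shows that an optimal one-bit decision forces the output entropy to grow with the noise at the maximal rate, up to the decision threshold.

### D. Comparison with earlier protocols

*Quantum reading.* The upper bounds of Ref. [6] are instances of Eq. (2), so they cannot decay faster than $f^{dN}$. Theorem 1 at least doubles this exponent for barcodes with $\eta_-\ge1/2$, and for CPF with an ideal background.

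The gain is in the protocols as well as the bounds. A TMSV protocol sends independent thermal modes to each cell, so $\langle f^{\hat n}\rangle\ge e^{-N(1-f)}$ for one cell. Its barcode exponent is therefore at most $2(1-f)<-2\ln f$, even with idlers.

For barcodes, Fock states give the Chernoff exponent of two Bernoulli laws. This is less than $-2\ln f$ when $0<\eta_\pm<1$, and the ratio tends to one half as the transmissivities merge. For CPF, Fock states give $-2\ln f$, which parts (b) and (c) exceed.

In part (c), $\eta_+=0.9$ and $\eta_-=0.85$ allow $y=f^{1.68}$. More generally, let $\eta_\pm$ tend to a common value in $(1/2,1)$ and take $y=f^\gamma$ with $1<\gamma<2$. To first order in $\ln f$, the second condition in Eq. (5) reads $\gamma<1+\gamma/2$, so both conditions eventually hold. In this limit, part (c) is asymptotically optimal for every image space.

*Environment localisation.* Take CPF with $m=64$, $\nu_B=0.02$, $\nu_T=0.04$ and $N_S=20$. Equation (1) is approximately $63\,e^{-0.027M}$. All four $G_{xx'}$ are below $0.46$, so with the same resources Theorem 2 gives
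$$p_{\rm err}\le63\,e^{-0.063M}+64\,(0.46)^{64M}.$$

## IV. Conclusion and Outlook

We have found the optimal non-adaptive exponent for reading barcodes with transmissivities at least $1/2$, and for CPF with an ideal background. Neither requires an idler. For additive-noise barcodes at unconstrained energy, we have located exactly where idler-free block protocols stop being optimal.

Several problems remain open. For CPF with a lossy background, our upper and lower bounds meet only in the limit of close transmissivities. We do not know whether idlers improve the reading exponent at high loss, and we have not treated adaptive reading. It would also be valuable to find efficient circuits for our probes and receivers.

## Appendix A: Random-Phase Probes

Let $X=\sum_a|a\rangle_R\otimes X_a$ and $Y=\sum_a|a\rangle_R\otimes Y_a$ be Hilbert–Schmidt operators into the idler–output space. Put $X_\theta=\sum_ae^{i\theta_a}X_a$, and define $Y_\theta$ likewise. Then
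$$\Delta:=X_\theta^\dagger Y_\theta-X^\dagger Y=\sum_{a\ne a'}e^{i(\theta_{a'}-\theta_a)}X_a^\dagger Y_{a'}.$$
The phase factors in this sum are orthonormal random variables. Hence
$$\mathbb E\,\Delta\Delta^\dagger=\sum_{a\ne a'}X_a^\dagger Y_{a'}Y_{a'}^\dagger X_a\le X^\dagger(I\otimes\operatorname{Tr}_RYY^\dagger)X.$$
Taking the trace, or using concavity and monotonicity of $\operatorname{Tr}\sqrt{\cdot}$, gives
$$\mathbb E\|\Delta\|_2^2\le\|\operatorname{Tr}_RXX^\dagger\|\,\|Y\|_2^2,\tag{A1}$$
$$\mathbb E\|\Delta\|_1\le F(XX^\dagger,\ I\otimes\operatorname{Tr}_RYY^\dagger).\tag{A2}$$
Infinite sums are handled by truncating in $a$ and applying Fatou's lemma.

For a channel $\mathcal E$ with Kraus operators $A_k$, put $W_a=\sqrt{\pi_a}\sum_kA_k|a\rangle\langle k|$. Then $WW^\dagger=({\rm id}\otimes\mathcal E)(\Psi)$ and $W_\theta W_\theta^\dagger=\mathcal E(\psi_\theta)$.

**Proof of Lemma 1.** Write $\Pi=UU^\dagger$ with $U$ an isometry. Let $J=\min\{1,|U_\theta|^{-1}\}$ and $K_\theta=UJU_\theta^\dagger$, which is a contraction. We have $J\le I$, and $1-\min\{1,1/s\}\le|s^2-1|/2$ for $s\ge0$. Therefore
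$$\|K_\theta W_\theta-\Pi W\|_2\le\|U_\theta^\dagger W_\theta-U^\dagger W\|_2+\tfrac12\|(U_\theta^\dagger U_\theta-I)U^\dagger W\|_2 .$$
Apply Eq. (A1) with $X=U$, taking $Y=W$ for the first term and $Y=\Pi W$ for the second. The expectation is at most $\frac32\sqrt\kappa$. Finally, $\|XX^\dagger-YY^\dagger\|_1\le2\|X-Y\|_2$ when $\|X\|_2,\|Y\|_2\le1$. ∎

**Proof of Lemma 2.** Let $D_n=\binom{M+n-1}n$ be the dimension of the $n$-photon space, and take $\pi_a=p_{|a|}/D_{|a|}$. For occupation vectors write $\binom ae=\prod_k\binom{a_k}{e_k}$. If $|e|=l$, extracting the coefficient of $x^n$ in $x^l(1-x)^{-l-M}$ gives
$$\sum_{|a|=n}\binom ae=\binom nl\frac{D_n}{D_l}.\tag{A3}$$
The vectors
$$|n,e\rangle=\Big[\binom nl\frac{D_n}{D_l}\Big]^{-1/2}\sum_{|a|=n}\binom ae^{1/2}|a\rangle_R|a-e\rangle$$
are thus orthonormal, and they do not depend on $\eta$. The Kraus operator for the loss pattern $e$ maps $|\Psi\rangle$ to
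$$D_l^{-1/2}\sum_n\sqrt{p_nb_\eta(n,l)}\,|n,e\rangle.$$

Let $\Pi$ project onto the span of the $|n,e\rangle$ with $(n,|e|)\in\mathcal K$. Measuring $\Pi$, then measuring $e$ and keeping $|e|$, turns the assisted output into $\sigma_\pm$.

Apply Eq. (A3) with $a-e$ in place of $e$. It shows that $\operatorname{Tr}_R\sum_{|e|=l}|n,e\rangle\langle n,e|$ is $D_l/D_{n-l}$ times the projector onto $n-l$ photons. Since $D_{k-1}/D_k\le k/M$, we obtain $\kappa\le(n_1+1)(n_1/M)^\ell$.

Complete $K_\theta$ to a channel by raising the flag when it fails. This at most doubles the error in Lemma 1. For some $\theta$, the errors for $\eta_+$ and $\eta_-$ then sum to at most $12\sqrt\kappa$. ∎

## Appendix B: Quantum Reading Bounds

We prove Theorem 1. It suffices to treat large integers $N$ and probes with at most $N+1$ mean photons per cell, since shifting $N$ only changes $C$. Constants $c,C>0$ may change from line to line.

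### 1. The probe for parts (a) and (c)

If $\eta_+=1$, the Fock state $|N\rangle$ proves (a). Assume $\eta_+<1$, and set $y=0$ in case (a). Define
$$q_n=\begin{cases}y^{N-n},&n<N,\\ \min\{1,f^{\bar\eta_+n-N}\},&n\ge N,\end{cases}\qquad\omega^{-1}=\sum_n(n+1)q_n\le CN^2 .$$
Let $p_n=\omega q_n$ for $n\ne N$, and give the remaining probability to $n=N$. Then $\omega q_n\le p_n\le q_n$, and the mean is at most $N+1$.

Fix a small $\delta\in(0,1)$. Put $L=\lceil3N/\bar\eta_+\rceil$, $n_1=\lceil L/\bar\eta_+\rceil+N$, and
$$\mathcal K=\{(n,l):\ l\le L,\ n\le n_1,\ n-2l\ge\delta N\}.$$
Use Lemma 2 on every cell, with $M$ a large enough multiple of $N$ that its error is at most $Cf^{2mN}$. We may then assume that each cell delivers $\sigma_\pm$ exactly.

We need three estimates. First, $\Pr[n>L]\le Cf^{2N}$. For $\eta_\pm>1/2$, Markov's inequality for $t_\pm^{2l-n}$, with $t_\pm=\sqrt{\eta_\pm/\bar\eta_\pm}$, then gives
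$$\phi_\pm\le Cf^{2N}+t_\pm^{\delta N}\sum_np_n\big(2\sqrt{\eta_\pm\bar\eta_\pm}\big)^n.\tag{B1}$$

Second, let $P_l^\pm=\|\psi_l^\pm\|^2$ and $O_l=\langle\psi_l^+|\psi_l^-\rangle\ge0$. The binomial theorem gives, for $0<s\le1$,
$$\sum_lO_ls^l\le\sum_np_n\big(\sqrt{\eta_+\eta_-}+s\sqrt{\bar\eta_+\bar\eta_-}\big)^n,\qquad O_l\le\sum_{n\ge l}p_nf^n\le f^l.\tag{B2}$$

Third, suppose $0<\bar\eta\le1/2$ and $n=\lceil l/\bar\eta\rceil$. Then $l\le(n+1)\bar\eta<l+1$, so $l$ is a mode of $b_\eta(n,\cdot)$ and
$$b_\eta(n,l)\ge1/(n+1).\tag{B3}$$

### 2. Part (a)

Decide each cell separately. Declare $\eta_+$ if there is no failure and the state in sector $l$ passes the projection onto $\psi_l^+$. Otherwise declare $\eta_-$.

Under $\eta_+$, the error probability is $\phi_+$. Because $1/2\le\eta_-<\eta_+$,
$$f^2\ge\tfrac12\big(\sqrt{\eta_+}+\sqrt{\bar\eta_+}\big)^2>2\sqrt{\eta_+\bar\eta_+}.$$
Since $p_n=0$ for $n<N$, Eq. (B1) gives $\phi_+\le Cf^{2N}$ for small $\delta$.

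Under $\eta_-$, the error probability is $\sum_lO_l^2/P_l^+$. For $l<\bar\eta_+N$ we use $O_l^2/P_l^+\le P_l^-$. At least $N$ photons are sent, so Chernoff's bound gives
$$\sum_{l<\bar\eta_+N}P_l^-\le\exp\Big[-N\Big(\eta_+\ln\frac{\eta_+}{\eta_-}+\bar\eta_+\ln\frac{\bar\eta_+}{\bar\eta_-}\Big)\Big]\le f^{2N}.$$
The last step is Jensen's inequality.

For $\bar\eta_+N\le l\le L$, take $n=\lceil l/\bar\eta_+\rceil\ge N$. Then $(n,l)\in\mathcal K$ provided $\delta\le1-2\bar\eta_+$. Equation (B3) gives
$$P_l^+\ge cN^{-3}\min\{1,f^{l-N}\}.$$
By Eq. (B2), $\sum_lO_l^2\le(\sum_lO_l)^2\le f^{2N}$ and $\sum_{l>N}O_l^2f^{N-l}\le Cf^{2N}$. These sectors therefore contribute at most $CN^3f^{2N}$. A union bound over the cells proves (a). ∎

### 3. Part (c)

The conditions on $y$ are open. It is therefore enough to prove the bound up to a factor ${\rm poly}(N)\,e^{C\delta N}$, with the constant in the exponent independent of $\delta$. We then apply it to a slightly smaller $y$ and a small $\delta$.

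We have $\sum_np_ny^n\le CNy^N$ and, since $y<f$, also $\sum_np_nf^n\le CNf^N$. Equation (B1) and the first condition in Eq. (5) give $\phi_\pm\le CNe^{C\delta N}y^N$.

Put
$$r_l=\min\{y^{N-l/\bar\eta_-},\ 1,\ f^{l-N}\}.$$
Equation (B2) with $s=y^{1/(2\bar\eta_-)}$, together with Eq. (5), gives $O_l\le CNy^{N-l/(2\bar\eta_-)}$. With $s=1$ it gives $O_l\le CNf^N$, and we also have $O_l\le f^l$. Since $f^2<y$, these three bounds yield
$$O_l^2\le CN^2y^Nr_l .$$

For $l\le L$, take $n=\lceil l/\bar\eta_\pm\rceil+\lceil\delta N\rceil$. Then $(n,l)\in\mathcal K$ and $q_n\ge f^{\delta N+1}r_l$. Equation (B3) and the inequality $b_\eta(n+1,l)\ge\eta\,b_\eta(n,l)$ give
$$P_l^\pm\ge cN^{-3}(f/2)^{\delta N}r_l .$$

Let $\Theta_\pm$ project onto the span of the flag and all the $\psi_l^\pm$. Then
$$\operatorname{Tr}\Theta_\pm\sigma_\mp=\phi_\mp+\sum_l\frac{O_l^2}{P_l^\pm}\le CN^6e^{C\delta N}y^N.$$
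Apply Eq. (3) to tensor products of these projectors. Each of its terms contains at least $d$ such factors, and the other factors equal one. ∎

### 4. Part (b)

Write $\eta=\eta_T$, so that $f^4=\eta^2$. Choose an integer $K$ with $2N\le K\le CN$ and $2^N(1-\eta/2)^K\le\eta^{2N}$. By Markov's inequality, the probability that at most $N$ out of $K$ photons survive is at most $\eta^{2N}$.

Let $|\boldsymbol n^k\rangle$ have no photons in cell $k$ and $K$ photons in every other cell. With $\omega=1/(mK)$, send
$$|\psi\rangle=\sqrt{1-m\omega}\,|N,\dots,N\rangle+\sqrt\omega\sum_{k=1}^m|\boldsymbol n^k\rangle.$$
Each cell receives at most $N+1$ photons on average. The receiver first tests whether the output lies in the span of these $m+1$ number states. It does so exactly when no photon was lost.

If a photon was lost, count photons. Name a cell whose count lies strictly between $N$ and $K$ if there is one, and otherwise name the cell with the smallest count. This fails only if the target received $K$ photons and returned at most $N$.

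If no photon was lost and the target is $j$, the unnormalised output is $\psi_j=\eta^{\hat n_j/2}\psi$. The component $\boldsymbol n^j$ gives $\|\psi_j\|^2\ge\omega$. Every component has at least $2N$ photons in any two cells, so $0\le\langle\psi_j|\psi_k\rangle\le\eta^N$ for $j\ne k$. By Eq. (3), this case contributes an error of at most $4m\eta^{2N}/\omega\le CN\eta^{2N}$. ∎

## Appendix C: Bounds for General Gaussian Patterns

**Proof of Theorem 2.** Take $\pi_a$ thermal on all $mM$ modes, so that $\Psi$ is a product of TMSV states. Let $W^{\boldsymbol i}$ be the operator of Appendix A for pattern $\boldsymbol i$, and put
$$\Delta_{\boldsymbol i\boldsymbol i'}=W_\theta^{\boldsymbol i\dagger}W_\theta^{\boldsymbol i'}-W^{\boldsymbol i\dagger}W^{\boldsymbol i'}.$$
Let $\rho^x$ be the assisted output of one TMSV state. We check below that
$$F(\rho^x,\ I\otimes\operatorname{Tr}_R\rho^{x'})=G_{xx'}.\tag{C1}$$
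By Eq. (A2) and multiplicativity, some $\theta$ satisfies $|\mathcal U|^{-1}\sum_{\boldsymbol i,\boldsymbol i'}\|\Delta_{\boldsymbol i\boldsymbol i'}\|_1\le\varepsilon$. The first claim follows from Eq. (2) and the identity $F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$.

For the second claim, form the positive block matrix $H=|\mathcal U|^{-1}[W^{\boldsymbol i\dagger}W^{\boldsymbol i'}]$, and define $H_\theta$ likewise. Let $P_{\boldsymbol i}$ project onto block $\boldsymbol i$. By polar decomposition, the prior-weighted outputs are jointly isometric to the operators $\sqrt HP_{\boldsymbol i}\sqrt H$. For a measurement $\{Q_{\boldsymbol i}\}$,
$$\sqrt{p_{\rm err}}=\Big(\sum_{\boldsymbol i}\big\|\sqrt{I-Q_{\boldsymbol i}}\,\sqrt H\,P_{\boldsymbol i}\big\|_2^2\Big)^{1/2}.$$
Replacing $H$ by $H_\theta$ changes this by at most $\|\sqrt H-\sqrt{H_\theta}\|_2$. The Powers–Størmer inequality [21] states that the square of this norm is at most $\|H-H_\theta\|_1$, which is at most $\varepsilon$.

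It remains to verify Eq. (C1). Let $\hat r$ and $\hat s$ be the idler and output annihilation operators. Comparing Husimi functions shows that $\rho^x=c\,\Omega(\alpha,\beta,\gamma)$, where
$$\Omega(\alpha,\beta,\gamma)=e^{\gamma\hat r^\dagger\hat s^\dagger}\alpha^{\hat r^\dagger\hat r}\beta^{\hat s^\dagger\hat s}e^{\gamma\hat r\hat s},\qquad c^{-1}=(N_S+1)(1+w_x),$$
$$\alpha=cN_Sv_x,\qquad\beta=c(N_S+1)w_x,\qquad\gamma=c\sqrt{\tau_xN_S(N_S+1)}.$$
An operator of this form is proportional to a two-mode squeezed thermal state. Apply it to its top eigenvector $e^{\zeta\hat r^\dagger\hat s^\dagger}|0\rangle$, and to $\hat r^\dagger$ and $\hat s^\dagger$ times that vector. The eigenvalues are $\lambda$, $\lambda^2\alpha$ and $\lambda^2\beta$, where $\lambda=(1-\gamma\zeta)^{-1}$ satisfies
$$\lambda^{-1}+\lambda\alpha\beta=1+\alpha\beta-\gamma^2.$$
The full spectrum is thus $\lambda(\lambda\alpha)^k(\lambda\beta)^l$ with $k,l\ge0$, and
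$$\big(\operatorname{Tr}\sqrt\Omega\big)^{-1}=\sqrt{(\sqrt\alpha+\sqrt\beta)^2+(1-\alpha)(1-\beta)-\gamma^2}-\sqrt\alpha-\sqrt\beta.\tag{C2}$$

The state $\operatorname{Tr}_R\rho^{x'}$ is thermal with mean $n_{x'}$. Multiplying $\rho^x$ on both sides by its square root gives $Z^{-1}\Omega(\alpha,\beta t,\gamma\sqrt t)$, where $t=n_{x'}/(n_{x'}+1)$ and $Z=(n_{x'}+1)/c$. Substitution shows that
$$\sqrt Z\big(\sqrt\alpha+\sqrt{\beta t}\big)=\Gamma_{xx'},\qquad Z\big[(1-\alpha)(1-\beta t)-\gamma^2t\big]=1+n_x+n_{x'}.$$
Equation (C2) now gives Eq. (C1). ∎

## Appendix D: Achievability for Additive Noise

**Proof of Lemma 3.** Write $z=\sqrt\pi(u+iv)$, so that the volume element is $du\,dv$. Scale the quadratures $\hat Q_k,\hat P_k$ so that $D(z)$ shifts them by $u_k,v_k$. The unitaries $e^{2\pi i\hat Q_k}$ and $e^{2\pi i\hat P_k}$ all commute.

Their joint measurement returns $z+\zeta$ modulo $\mathbb Z^{2M}$, where $\zeta$ is independent of $z$. Approximate grid states of finite energy make $\zeta$ tend to zero in probability [18]. Since $z$ has a density, the outcome law converges in total variation. Conjugating by a Gaussian unitary gives (i) for every symplectic image of $\mathbb Z^{2M}$.

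Let $Y$ be a symmetric matrix whose entries on and above the diagonal are independent and uniform in $[0,1]$. Take the symplectic image
$$\Lambda_t=\{(ta,\ t^{-1}(b+Ya)):\ a,b\in\mathbb Z^M\}.$$
For nonzero integer vectors $k$ and $a$, the expression $k^TYa$ is a nonzero integer linear form in the entries of $Y$. Hence $Ya$ is uniform modulo $\mathbb Z^M$.

Fix a ball of squared radius $r$. For small $t$, it contains no nonzero lattice point with $a=0$. For $a\ne0$, the expected number of lattice points in the ball is $t^M$ times the volume of its slice at $u=ta$. The sum over $a$ is a Riemann sum, and it tends to the volume $V(r)$ of the ball.

Apply this to the ball centred at $z$, and use the reverse Fatou lemma. The limit superior in (ii) is then at most $\Pr[|z|^2\le r]+V(r)$. Finally, $g_\nu\ge\nu^{-M}e^{-r/\nu}$ on the centred ball, so $V(r)\le\nu^Me^{r/\nu}\Pr[|z|^2\le r]$. ∎

The relative entropy per mode between $g_x$ and $g_{x'}$ is $k(x\|x')=x/x'-1-\ln(x/x')$. Put
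$$\nu_*=\frac{\nu_-\nu_+\ln(\nu_+/\nu_-)}{\nu_+-\nu_-},\qquad\xi=k(\nu_*\|\nu_-)=k(\nu_*\|\nu_+).$$
For barcodes, maximum likelihood declares $\nu_-$ in cell $j$ when $|z_j|^2\le M\nu_*$. By Cramér's theorem, $p^{\rm ult}=e^{-M\xi+o(M)}$. Direct calculation gives
$$\chi=\nu_*/\nu_++\ln\nu_+=\xi+\ln(e\nu_*).\tag{D1}$$

**Proof of the upper bounds in Theorem 3.** Use an independent lattice on each cell. Run the maximum-likelihood rule with $s_j=\operatorname{dist}(z_j,\Lambda_t)^2$ in place of $|z_j|^2$. Note that $s_j\le|z_j|^2$.

(a) The error probability of a $\nu_-$ cell does not increase. By Lemma 3 at $r=M\nu_*$ and Eq. (D1), that of a $\nu_+$ cell grows by a factor of at most $1+e^{M\chi}$ as $t\to0$. The function $1-(1-p)^m$ is concave and vanishes at zero, so the barcode error grows by at most the same factor.

(b) For a $\nu_+$ cell, Lemma 3 gives
$$\Pr[s_j\le r]\le2\Pr[|z_j|^2\le r]+o(1)$$
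when $r\le M\nu_+$, because $e\nu_+\le1$. For larger $r$ the inequality is trivial, since the median of a gamma law lies below its mean [22]. The $o(1)$ term is uniform in $r$, because both distribution functions are monotone and the second is continuous.

Given the true pattern, the error event is increasing in the statistics of the $\nu_-$ cells and decreasing in those of the $\nu_+$ cells. Replace the independent variables $s_j$ by $|z_j|^2$ one at a time. Each $\nu_+$ cell costs a factor of at most two, and the other cells cost nothing. ∎

## Appendix E: Converse for Additive Noise

Write $S$ for von Neumann entropy and $D(\cdot\|\cdot)$ for relative entropy. We bound the growth of the output entropy with the noise from above, and then from below. The upper bound attaches displaced auxiliary modes to the output, a device related to the flagged channel extension of Ref. [23].

**Lemma 4.** *For a pure $n$-mode state $\psi$ of finite energy and $0<\epsilon<\nu$,*
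$$S(\mathcal N_\nu^{\otimes n}(\psi))-S(\mathcal N_\epsilon^{\otimes n}(\psi))\le n[-\ln(e\epsilon)+o(1)].$$
*The $o(1)$ term depends only on $\nu$ and $\epsilon$, and vanishes as $\epsilon\to0$.*

**Proof.** Let $\varphi$ be a TMSV state with $\nu$ photons per mode, and let $\Phi=\psi\otimes\varphi^{\otimes n}$. Let $U(z)=D(z)\otimes D(\bar z)$, where the second factor acts on one mode of each $\varphi$. The Weyl phases cancel, so $U(z)U(z')=U(z+z')$. Define
$$\sigma=\int g_\epsilon(z)\,U(z)\Phi U(z)^\dagger.$$
By subadditivity,
$$S(\sigma)\le S(\mathcal N_\epsilon^{\otimes n}(\psi))+nS((\mathcal N_\epsilon\otimes{\rm id})(\varphi)).$$
The last entropy tends to zero with $\epsilon$.

The function $\langle\Phi|U(z)|\Phi\rangle=\langle\psi|D(z)|\psi\rangle e^{-(\nu+1/2)|z|^2}$ is the Fourier transform of the Husimi function $h$ of $\rho=\mathcal N_\nu^{\otimes n}(\psi)$. Passing to the Gram operator, $\sigma$ has the same nonzero spectrum as $A^\dagger A$, where $A=\sqrt h\,\mathcal F\sqrt{g_\epsilon}$. Here $\mathcal F$ is the unitary symplectic Fourier transform, whose kernel has modulus one.

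The Kato–Seiler–Simon inequality [24, Theorem 4.1] states that $\|u\mathcal Fv\|_q\le\|u\|_q\|v\|_q$ for $q\ge2$, with the Schatten norm on the left. For $r>1$ it gives
$$\operatorname{Tr}\sigma^r\le\int h^r\int g_\epsilon^r\le(\operatorname{Tr}\rho^r)\,(\epsilon^{1-r}/r)^n,$$
where the second step uses Jensen's inequality. Take logarithms, divide by $1-r$ and let $r\downarrow1$. This yields $S(\sigma)\ge S(\rho)+n\ln(e\epsilon)$, which proves the lemma. ∎

Now fix a finite-energy probe and a cell $j$. Let $\rho_x$ be the output when cell $j$ has noise $x$ and every other cell has noise $\nu_+$. Put $S_j(x)=S(\rho_x)$.

For $a<b$, the difference $S_j(b)-S_j(a)$ is the Holevo information about a displacement of variance $b-a$ applied to $\rho_a$. Data processing gives
$$0\le S_j(b)-S_j(a)\le M\ln(b/a).\tag{E1}$$
It also shows that this difference can only increase if the noise in the other cells is lowered.

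**Lemma 5.** *Let $(\zeta,v)$ be a nondegenerate centred circular Gaussian pair with variances $b$ and $c$. Put $a=\operatorname{Var}(\zeta\mid v)$ and $x=\operatorname{Var}(\zeta-v)$. If $b',c'>0$ and $b'+c'=\nu_+$, then*
$$D(\rho_x\|\rho_{\nu_+})\le S_j(b)-S_j(a)+M[k(b\|b')+k(c\|c')].$$

**Proof.** Take $M$ independent copies of the pair, and let $\zeta$ be the displacement in cell $j$. The output $\varrho_v$ conditioned on $v$ is a displaced copy of $\rho_a$, and its average is $\rho_b$.

Displace by $-v$ and discard $v$. This maps the ensemble $\{g_c(v),\varrho_v\}$ to $\rho_x$, and the ensemble $\{g_{c'}(v),\rho_{b'}\}$ to $\rho_{\nu_+}$. Hence
$$\begin{aligned}D(\rho_x\|\rho_{\nu_+})&\le Mk(c\|c')+\mathbb E_vD(\varrho_v\|\rho_{b'})\\&=Mk(c\|c')+S_j(b)-S_j(a)+D(\rho_b\|\rho_{b'}).\end{aligned}$$
The last term is at most $Mk(b\|b')$, again by data processing. ∎

**Proof of the converse in Theorem 3(a).** Suppose the limit superior equals $\xi$. Along a subsequence, there are then idler-free probes with error probability $e^{-M\xi+o(M)}$. We may take them pure by linearity, and of finite energy by approximation. We show that $\chi\le0$.

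Fix $j$. By Eq. (E1) and the Arzelà–Ascoli theorem, along a further subsequence
$$[S_j(x)-S_j(\nu_+)]/M\to s(x),$$
where $s$ is continuous and nondecreasing, and $s(x)-\ln x$ is nonincreasing. We choose one subsequence for all $j$.

*Step 1.* Let $Q$ be the measurement element for the pattern with $\nu_-$ in cell $j$ and $\nu_+$ elsewhere. Both $\operatorname{Tr}(I-Q)\rho_{\nu_-}$ and $\operatorname{Tr}Q\rho_{\nu_+}$ are at most $e^{-M\xi+o(M)}$.

Take $\nu_-<x<\nu_*$, so that $k(x\|\nu_-)<\xi$. By the law of large numbers, $g_x\le e^{Mk(x\|\nu_-)+o(M)}g_{\nu_-}$ outside a set of vanishing $g_x$-probability. Thus $\operatorname{Tr}Q\rho_x\to1$. Data processing under $\{Q,I-Q\}$ gives
$$\liminf D(\rho_x\|\rho_{\nu_+})/M\ge\xi.\tag{E2}$$

*Step 2.* Fix $t\in(0,1)$. Let $X$ and $Y$ be independent circular Gaussians with variances $x$ and $t(1-t)\nu_+$. In Lemma 5, choose
$$\zeta=Y+tX,\qquad v=Y-(1-t)X,\qquad b'=t\nu_+,\qquad c'=(1-t)\nu_+ .$$
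Then
$$\frac1a=\frac1x+\frac{1-t}{t\nu_+},\qquad\frac ba=1+t(1-t)\frac{(\nu_+-x)^2}{x\nu_+}.$$
If $X$ had variance $\nu_+$, then $\zeta$ and $v$ would be independent, with variances $b'$ and $c'$. Computing the relative entropy between these two laws in both coordinate systems gives
$$k(x\|\nu_+)=\ln(b/a)+k(b\|b')+k(c\|c').$$
Lemma 5 and Eq. (E2) therefore yield
$$s(b)-s(a)\ge\ln(b/a)-[k(x\|\nu_+)-\xi].$$
Let $x\uparrow\nu_*$, so that the bracket vanishes. As $t$ varies, $a$ takes every value in $(0,\nu_*)$, and always $b>a$.

The continuous nonincreasing function $s(x)-\ln x$ is thus constant on an interval to the right of each point of $(0,\nu_*)$. It is therefore constant on $(0,\nu_*]$, and
$$s(\nu_*)-s(\epsilon)=\ln(\nu_*/\epsilon)\qquad(0<\epsilon<\nu_*).\tag{E3}$$

*Step 3.* Now let $v$ have variance $(\nu_+-x)/2$ and be independent of $X$, and put $\zeta=X+v$. Then $a=x$ and $b+c=\nu_+$, so we may take $b'=b$ and $c'=c$. Lemma 5 and Eq. (E2) give $s(b)-s(x)\ge\xi$. Since $b<\nu_+$, letting $x\uparrow\nu_*$ gives
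$$s(\nu_+)-s(\nu_*)\ge\xi.\tag{E4}$$

*Step 4.* Start with noise $\epsilon$ in every cell, and raise it to $\nu_+$ one cell at a time. By the remark after Eq. (E1), the step for cell $j$ increases the entropy by at least $S_j(\nu_+)-S_j(\epsilon)$. By Eqs. (E3) and (E4), the total increase is at least
$$mM[\xi+\ln(\nu_*/\epsilon)]-o(M).$$
Compare this with Lemma 4 for $n=mM$. Letting $M\to\infty$ and then $\epsilon\to0$, we obtain $\xi+\ln(e\nu_*)\le0$. By Eq. (D1), this is $\chi\le0$. ∎
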